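# On the Verifiability of Models with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A missingness model that passes every test may still be wrong in the assumptions on which recovery depends. We show that, for large classes of models, this requires a coincidence between the missingness mechanism and the distribution of the data. We consider $n$ variables with $k$ states each, an arbitrary fixed mechanism that leaves complete cases possible, and a positive data distribution with generic interaction parameters. A model is *verifiable* if, for almost all such parameters, it fits the observed distribution only when it is correct, and then yields the true joint distribution. We give a necessary and sufficient graphical criterion for the verifiability of models specified by the Markov blankets of the missingness indicators. When the whole distribution is generic, every Markovian missingness graph with at most $n-\log_k(n+k)$ parents per indicator is verifiable. Finally, if each partially observed variable takes part in a generic joint interaction with $d+1$ others, a single procedure recovers the joint distribution, without knowing the graph, for almost all parameters of every Markovian graph with at most $d$ parents per indicator. Under any other mechanism it almost never returns a wrong answer. For $d\ge1$, the number $d+1$ cannot be lowered to $d$.

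## 1 Introduction

Mohan & Pearl (2014) asked whether misspecification of a missingness graph, or m-graph, can be detected from incomplete data. They found tests, and also two obstacles. First, claims such as $X\perp\!\!\!\perp R_x\mid Y$, which license recovery, cannot be refuted on their own. Second, indistinguishable graphs can prescribe different estimates, which appears to rule out *model-blind* algorithms, those that are not told the graph. Nabi & Bhattacharya (2023) added further tests. These results tell us when a model can be rejected. A researcher also needs to know when a model that has not been rejected can be trusted.

Work on recovery generally takes the model as given. Nabi et al. (2020) characterized the Markovian graphs that always identify the underlying distribution: they have no self-masking edge $X\to R_x$ and no colluder $X\to R_y\leftarrow R_x$. These structures can be handled under rank conditions on *shadow variables*, which are associated with a missing variable but excluded from its mechanism (Ma et al., 2003; D'Haultfœuille, 2010; Li et al., 2023; Tikka & Karvanen, 2024). Breunig (2019) tests missingness at random while maintaining such an exclusion. Wang et al. (2021) select the shadow variable for one incomplete outcome, assuming that some candidate model is correct. Wang et al. (2026) compare two families of graphs for two outcomes.

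In this paper no candidate is assumed correct. The true mechanism may depend on all the variables and may involve hidden causes. We assume instead that it is not tuned to the distribution of the data: the mechanism is fixed first, and a null set of distributions is then excluded. This is akin to the measure-zero justification of faithfulness (Meek, 1995) and to the independence of cause and mechanism (Janzing & Schölkopf, 2010). Some assumption is unavoidable, since unseen values can always be redistributed without changing the fit (cf. Molenberghs et al., 2008). All our results concern categorical variables with a common number of states.

Section 2 defines verifiability. Section 3 characterizes it for models given by Markov blankets, and Section 4 applies the characterization to MCAR, MAR and self-masking. Section 5 treats Markovian m-graphs with arbitrary edges between indicators. Section 6 constructs the model-blind procedure, and Section 7 shows that its threshold is sharp.

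## 2 Preliminaries: m-graphs and Verifiability

Let $X=(X_v)_{v\in V}$ be $n$ substantive variables, each with values in $\mathbb Z_k$, $k\ge2$. The set $V$ is divided into the fully observed $V_o$ and the partially observed $V_m\neq\emptyset$. For $j\in V_m$, the indicator $R_j$ equals 1 when $X_j$ is missing. A *pattern* is the set $T\subseteq V_m$ of missing variables. We write $F(A)$ for the space of real functions of $x$ that depend only on $x_A$, and $\Sigma_T g=\sum_{x_T}g$.

A *mechanism* is a conditional distribution $\pi(T\mid x)$ with $\pi(\emptyset\mid x)>0$ for all $x$. Together with a positive $P(x)$ it defines the *underlying distribution* $P(x)\pi(T\mid x)=q(x)\,o_T(x)$, where
$$q(x)=P(x)\,\pi(\emptyset\mid x),\qquad o_T(x)=\frac{\pi(T\mid x)}{\pi(\emptyset\mid x)}.$$
The data reveal only the *manifest distribution* $\big(\Sigma_T(q\,o_T)\big)_{T\subseteq V_m}$.

A *model* is a set of strictly positive mechanisms. An m-graph (Mohan et al., 2013) is a DAG on $X$, $R$ and possibly latent variables, in which indicators have only indicators as children. It is *Markovian* if it has no latent variables. Its model consists of the strictly positive mechanisms it permits. We do not use any restrictions that the graph places on $P$.

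**Definition 1 (Explanation).** An *explanation* of a manifest distribution in a model $\mathcal M$ is an underlying distribution $P'\pi'$ that produces it, with $\pi'\in\mathcal M$ and $P'$ unrestricted.

Complete cases reveal $q$. The explanations are therefore the arrays $q\,o'_T$ with $\pi'\in\mathcal M$ and
$$\Sigma_T\big(q\,(o_T-o'_T)\big)=0\quad\text{for all }T\subseteq V_m.\tag{1}$$

### 2.1 Verifiability

Let $\mathcal K$ be a family of subsets of $V$ that contains all singletons. Given a positive distribution $P_0$ and positive tables $\psi=(\psi_K)_{K\in\mathcal K}$, put
$$P_\psi\propto P_0\Psi,\qquad \Psi(x)=\prod_{K\in\mathcal K}\psi_K(x_K).$$
The *interaction graph* $\Gamma$ joins two variables when they lie in a common member of $\mathcal K$. "Almost every $\psi$" refers to Lebesgue measure.

With $P_0$ uniform, $P_\psi$ is a Markov random field on $\Gamma$. With $\psi$ close to 1, it is a small perturbation of an arbitrary $P_0$. If $V\in\mathcal K$, almost every $\psi$ means almost every distribution of $X$.

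**Definition 2 (Verifiable model).** A model $\mathcal M$ is *verifiable* over $\mathcal K$ if, for every $P_0$ and every mechanism $\pi$, the following holds for almost every $\psi$: each explanation in $\mathcal M$ of the manifest distribution of $P_\psi\pi$ equals $P_\psi\pi$.

In words, if $\pi\notin\mathcal M$ then the data refute the model, and if $\pi\in\mathcal M$ then the model recovers the underlying distribution. A submodel of a verifiable model is verifiable, and so is a finite union of verifiable models. One may therefore search through finitely many verifiable models and adopt any that fits.

**Example 1.** Let $X$ be partially observed and $Y$ fully observed, both binary, with $P(X,Y)$ generic. The model $R_x\perp\!\!\!\perp(X,Y)$ can fit only if
$$\sum_xP(x\mid Y=0)\,a(x,0)=\sum_xP(x\mid Y=1)\,a(x,1),$$
where $a(x,y)$ is the true response probability. For a fixed nonconstant $a$, this holds only on a null set of distributions. Passing the test thus confirms the whole model, including the otherwise untestable claim $X\perp\!\!\!\perp R_x$.

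We use the log-linear form of the odds ratio parametrization (Chen, 2007; Nabi et al., 2020). A strictly positive mechanism corresponds to a unique family of functions $\phi_S$, with $\phi_\emptyset=0$, such that
$$\log o_T=\sum_{S\subseteq T}\phi_S,\qquad \phi_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log o_S.\tag{2}$$

**Lemma 1.** *Suppose that every mechanism of $\mathcal M$ has $\phi_T$ in a linear space $C_T$, for each $T\ne\emptyset$. Suppose also that for each such $T$, each positive function $w$ and each function $f$, almost every $\psi$ satisfies*
$$\phi\in C_T\ \text{ and }\ \Sigma_T\big(w\Psi\,(f-e^{\phi})\big)=0\quad\Longrightarrow\quad e^\phi=f.\tag{3}$$
*Then $\mathcal M$ is verifiable.*

*Proof.* Fix $P_0$ and $\pi$. We show by induction on $|T|$ that, for almost every $\psi$, all explanations have $o'_T=o_T$. This is trivial for $T=\emptyset$. Assume it for all $S\subsetneq T$.

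If one of these $o_S$ has a zero, then for almost every $\psi$ there is no explanation, because $o'_S>0$. Otherwise (2) gives $o'_T=he^{\phi'_T}$, where $h>0$ is determined by the $o_S$ with $S\subsetneq T$ and does not depend on $\psi$. Apply (3) to (1), with $w=P_0\,\pi(\emptyset\mid\cdot)\,h$ and $f=o_T/h$. □

## 3 Verifiability of Conditional Independence Models

A *blanket model* specifies sets $A_j\subseteq V$ and $N_j\subseteq V_m\setminus\{j\}$ for each $j\in V_m$. It asserts that $R_j$ is independent of the remaining variables of $(X,R)$ given $(X_{A_j},R_{N_j})$.

Every m-graph, with or without latent variables, implies the blanket model given by its Markov blankets. A Markovian m-graph without edges between indicators is exactly a blanket model, with $A_j$ the parents of $R_j$ and $N_j=\emptyset$.

Call a nonempty $T\subseteq V_m$ a *clique* if $T\setminus\{j\}\subseteq N_j$ for all $j\in T$, and put $A_T=\bigcap_{j\in T}A_j$. The log odds of $R_j=1$, given $x$ and the pattern $S$ of the other indicators, is $\sum_{U\subseteq S}\phi_{U\cup\{j\}}(x)$. By Möbius inversion, the blanket model is therefore equivalent to
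$$\phi_T\in F(A_T)\ \text{ for cliques }T,\qquad \phi_T=0\ \text{ otherwise}.\tag{4}$$

**Definition 3 (Exposed pair).** A set $C\subseteq V$ is *linked out of* $T$ if $\Gamma$ contains $|C|$ vertex-disjoint paths, one starting at each member of $C$, all ending outside $T$. A single vertex counts as a path. The pair $(A,T)$ is *exposed* if $A\ne V$ and $A\cup\{u\}$ is linked out of $T$ for every $u\in V\setminus A$.

The paths from $A$ allow the postulated mechanism to be recovered. The spare path from $u$ reveals an omitted dependence on $X_u$. A similar relation between disjoint paths and generic rank holds in Gaussian models (Sullivant et al., 2010).

**Lemma 2.** *Fix a positive function $w$ and a function $f$. For almost every $\psi$, the map $g\mapsto\Sigma_T(w\Psi g)$ is*

*(a) injective on $F(C)$, if $C$ is linked out of $T$;*

*(b) injective on $F(A)+\mathbb Rf$, if $(A,T)$ is exposed.*

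*Proof.* The minors of the map are polynomials in $\psi$. It suffices to find one $\psi$, possibly with zero entries, at which the map is injective.

(a) Fix paths linking $C$ out of $T$, and a configuration $x^0$. Let $D$ be the set of $x$ for which $x-x^0$ is constant along each path and zero off the paths. The indicator of $D$ is a product of vertex and edge functions, so we can take $\Psi=1_D$.

Every path has a vertex outside $T$, so a point of $D$ is determined by $x_{V\setminus T}$. Hence $\Sigma_T(w\Psi g)=0$ forces $g=0$ on $D$. Every value of $x_C$ occurs in $D$, which proves (a).

(b) The set $A$ is linked out of $T$, so (a) covers the case $f\in F(A)$. Suppose that $f\notin F(A)$ and that injectivity fails at every $\psi$.

Take any $u\notin A$, any paths linking $A\cup\{u\}$ out of $T$, and any $x^0$. Let $L$ be the path of $u$, and form $D$ as above. Some nonzero $cf+g$, with $g\in F(A)$, vanishes on $D$. We have $c\neq0$, since every value of $x_A$ occurs in $D$. The points $x^0$ and $x^0+1_L$ lie in $D$ and agree on $A$. Therefore
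$$f(x^0+1_L)=f(x^0)\quad\text{for all }x^0.$$
The same identity holds for $L\setminus\{u\}$. Indeed, that set is either empty or a path which, with the paths of $A$, links $A\cup\{u'\}$ out of $T$, where $u'$ is the successor of $u$.

The two identities give $f(x+1_{\{u\}})=f(x)$ for all $x$. So $f$ does not depend on $x_u$ for any $u\notin A$, contradicting $f\notin F(A)$. □

**Theorem 1.** *A blanket model is verifiable over $\mathcal K$ if and only if $(A_T,T)$ is exposed for every clique $T$. When the condition fails, verifiability fails already for uniform $P_0$.*

*Proof. Sufficiency.* We apply Lemma 1 to (4). For a clique, (3) follows from Lemma 2(b), since $e^\phi\in F(A_T)$. For any other $T$ we have $e^\phi=1$. If $f\ne1$, then $\Sigma_T(w\Psi(f-1))$ is nonzero when $\Psi$ is the indicator of a suitable point, and hence for almost every $\psi$.

*Necessity.* Let $P_0$ be uniform, and let $T$ be a clique such that $(A,T)$ is not exposed, where $A=A_T$. For a positive function $f$, let $\pi_f$ have $o_S=f$ if $S\supseteq T$ and $o_S=1$ otherwise. Its only possibly nonzero term in (2) is $\phi_T=\log f$. So $\pi_f$ belongs to the model exactly when $f\in F(A)$.

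If the truth is $\pi_f$, and a positive $g\in F(A)$ satisfies $\Sigma_T(q(f-g))=0$, then $\pi_g$ gives an explanation. The equations (1) for $S\supsetneq T$ follow by further summation, and the others are trivial. Write $\Lambda_\psi g=\Sigma_T(\Psi g)$.

*Case 1: $\Lambda_\psi$ is not injective on $F(A)$ for any positive $\psi$.* This includes $A=V$. Let the truth be $\pi_1$, so that $q\propto\Psi$. For every $\psi$, adding a small nonzero kernel element to 1 gives a false explanation.

*Case 2: $\Lambda_{\psi^0}$ is injective on $F(A)$ for some positive $\psi^0$.* Then $A\neq V$, so some $A\cup\{u\}$ with $u\notin A$ is not linked out of $T$. By Menger's theorem, a set $Z$ with $|Z|\le|A|$ meets every path from $A\cup\{u\}$ to $V\setminus T$.

Let $S$ be the set reachable from $(A\cup\{u\})\setminus Z$ in $\Gamma-Z$. Then $S\subseteq T$ and $A\cup\{u\}\subseteq S\cup Z$. Every member of $\mathcal K$ that meets $S$ lies in $S\cup Z$, so $\Psi=\alpha(x_{S\cup Z})\,\beta(x_{V\setminus S})$. Consequently
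$$\Sigma_S(\Psi h)\in\beta\cdot F(Z)\quad\text{for all }h\in F(A\cup\{u\}).$$
Thus $\Lambda_\psi F(A\cup\{u\})$ has dimension at most $k^{|A|}$ for every $\psi$.

For $\psi'$ in a small compact neighborhood of $\psi^0$, the subspace $\Lambda_{\psi'}F(A)$ already has dimension $k^{|A|}$. So there is $g_{\psi'}\in F(A)$, continuous in $\psi'$, with $\Lambda_{\psi'}g_{\psi'}=\Lambda_{\psi'}1[x_u=0]$. Fix $\varepsilon>0$ such that $1+\varepsilon g_{\psi'}>0$ throughout the neighborhood.

Let the truth be $\pi_f$ with $f=1+\varepsilon1[x_u=0]$. It lies outside the model. Since $\pi_f(\emptyset\mid x)$ depends only on $x_u$, we have $q\propto\Psi'$, where $\psi'$ is obtained from $\psi$ by a fixed rescaling of the entries of $\psi_{\{u\}}$. Hence $1+\varepsilon g_{\psi'}$ gives a false explanation on a nonempty open set of $\psi$. □

## 4 Verifiability of MCAR, MAR and Self-masking

**Corollary 1.** *For $W\subseteq V_o$, the model $R\perp\!\!\!\perp X_{V\setminus W}\mid X_W$ is verifiable if and only if every partially observed variable is connected in $\Gamma-W$ to a member of $V_o\setminus W$.*

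*Proof.* This is the blanket model in which every nonempty pattern is a clique and $A_T=W$. The stated condition says that $(W,V_m)$ is exposed, which implies the same for smaller patterns. □

In particular, when $\Gamma$ is connected, one fully observed variable makes MCAR verifiable, however many variables are incomplete. The choice $W=V_o$ is the model MAR$^+$ of Potthoff et al. (2006). It is testable when $|V_m|\ge2$ (Mohan & Pearl, 2014, Theorem 4), but it is never verifiable.

**Corollary 2.** *A Markovian m-graph without edges between indicators is verifiable if and only if, for every $j\in V_m$, at least two variables among $X_j$ and its neighbors in $\Gamma$ are not parents of $R_j$.*

*Proof.* The cliques are the singletons $\{j\}$. If $j\notin A_j$, exposure means that $j$ has a neighbor outside $A_j$. If $j\in A_j$, it means that $A_j\ne V$ and that $j$ has a neighbor outside $A_j\cup\{u\}$ for every $u\notin A_j$. This amounts to two neighbors outside $A_j$. □

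**Example 2.** Suppose that all variables are partially observed and that $X_j$ is the only parent of $R_j$. This model is verifiable when $\Gamma$ is a cycle. It is not verifiable when $\Gamma$ is a tree.

**Lemma 3.** *If $T\neq\emptyset$ and every member of $T$ has at least $|A|+|T|$ neighbors in $\Gamma$, then $(A,T)$ is exposed.*

*Proof.* The degree bound gives $A\ne V$. Let $C=A\cup\{u\}$ with $u\notin A$, and let $I=C\cap T$. A member of $I$ has at most $|C\cup T|-1=|A|+|T|-|I|$ neighbors inside $C\cup T$, and so at least $|I|$ outside it. Match the members of $I$ greedily to distinct outside neighbors. Use single-vertex paths for $C\setminus T$. □

**Corollary 3.** *The m-graphs, latent variables allowed, in which each indicator has a Markov blanket of size at most $d$ are all verifiable if and only if every partially observed variable has more than $d$ neighbors in $\Gamma$.*

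*Proof.* Every clique has $|A_T|+|T|\le d+1$, so Lemma 3 and Theorem 1 give sufficiency. If $j\in V_m$ has at most $d$ neighbors, make them the parents of $R_j$, leave the other indicators without parents, and apply Corollary 2. □

## 5 Verifiability of m-graphs with Edges between Indicators

An indicator with few parents can have a very large blanket.

**Example 3.** Let $V_m=V$. Let $R_1$ have the parent $X_1$, and let every other $R_j$ have the parents $X_1$, $R_1$ and $X_j$. Every variable masks itself, and there is a colluder at every $R_j$ with $j\ne1$. The blanket of $R_1$ contains all other variables, so Theorem 1 does not establish verifiability.

In a Markovian m-graph, write the parents of $R_j$ as $X_{A_j}$ and $R_{B_j}$. Let $\mathcal H_d$ be the class of Markovian m-graphs with $|A_j|+|B_j|\le d$ for all $j$.

**Theorem 2.** *If $V\in\mathcal K$ and $k^{\,n-d}\ge n+k$, then every m-graph in $\mathcal H_d$ is verifiable.*

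*Proof.* We have $\log\pi=\sum_j\log P(R_j\mid X_{A_j},R_{B_j})$. By (2), for $T\neq\emptyset$,
$$\phi_T\in C_T:=\sum_{j:\;T\subseteq B_j\cup\{j\}}F(A_j).$$
By acyclicity, at most one index in this sum lies in $T$, and it has $|A_j|\le d-|T|+1$. There are at most $n-1$ other indices, each with $|A_j|\le d-|T|$. Hence
$$\rho:=k^{-n}\dim C_T\le(k+n-1)\,k^{d-n-|T|}<k^{-|T|}.$$

For a set $E$ of configurations, let $C_T^E$ be the subspace of functions in $C_T$ that vanish off $E$. We bound its dimension by a standard trace argument. The space $C_T$ is invariant under translations of $\mathbb Z_k^n$, so its orthogonal projection has constant diagonal $\rho$. The projection onto $C_T^E$ is dominated by this projection and has zero diagonal off $E$. Taking traces gives
$$\dim C_T^E\le\rho|E|.$$

We now check (3). Put $y=w\Psi$. When the other tables are fixed, $y$ is a coordinatewise rescaling of $\psi_V$. So it suffices to show that the vectors $y\in\mathbb R^{k^n}$ violating (3) form a null set.

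Fix $E\ne\emptyset$, and consider the $\phi\in C_T$ for which $f-e^\phi$ is nonzero exactly on $E$. They agree off $E$, and form a relatively open subset, possibly empty, of a translate of $C_T^E$. Let $c$ be the number of values of $x_{V\setminus T}$ that occur in $E$. Then
$$c\ge|E|\,k^{-|T|}>\dim C_T^E.$$
The system $\Sigma_T(y(f-e^\phi))=0$ consists of $c$ nontrivial equations in disjoint sets of coordinates of $y$. Each can be solved for one chosen coordinate in $E$, smoothly in $\phi$ and the other coordinates.

The solutions $y$ therefore lie in a smooth image of a manifold of dimension $\dim C_T^E+k^n-c<k^n$, which is a null set. There are finitely many sets $E$, so Lemma 1 applies. □

For instance, when $V\in\mathcal K$, the graph of Example 3 is verifiable for binary variables as soon as $n\ge6$.

## 6 Model-blind Recovery

Since finite unions of verifiable models are verifiable, Corollary 3 and Theorem 2 already permit model-blind recovery. We now remove the logarithmic loss in Theorem 2 and require only local genericity. In exchange, we subject each explanation to a rank check. The use of tangent spaces to exclude rival explanations is in the spirit of uniqueness proofs for tensor decompositions (Chiantini & Ottaviani, 2012). We assume throughout this section:

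$$\text{every }j\in V_m\text{ belongs to some }K_j\in\mathcal K\text{ with }|K_j|\ge d+2.\tag{5}$$

Fix $H\in\mathcal H_d$. A *block* is a set $U=B\cup\{j\}$ with $B\subseteq B_j$. By acyclicity $U$ determines $j$, which we call its *top*. Put $A(U)=A_j$. Let $\theta_U\in F(A(U))$ be the odds of $R_j=1$ when, among its parent indicators, exactly those in $B$ equal 1. With $U_j(T)=(T\cap B_j)\cup\{j\}$, the mechanisms of $H$ are
$$\pi_\theta(T\mid x)=\prod_{j\in V_m}\frac{\theta_{U_j(T)}(x)^{1[j\in T]}}{1+\theta_{U_j(T)}(x)},\qquad\theta>0.$$

A *direction* is a family $s=(s_U)$ with $s_U\in F(A(U))$. Hold $q$ fixed and move $\log\theta$ in direction $s$. The manifest distribution at pattern $T$ has derivative $J_Ts=\Sigma_T(q\,o^\theta_T\,\ell_T)$, where $o^\theta$ denotes the odds of $\pi_\theta$ and
$$\ell_T=\sum_{j\in T}s_{U_j(T)}-\sum_{j\in V_m}\big(p_{U_j(T)}s_{U_j(T)}-p_{\{j\}}s_{\{j\}}\big),\qquad p_U=\frac{\theta_U}{1+\theta_U}.\tag{6}$$

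**Definition 4 (Regular explanation).** A direction $s$ is *silent at* $z\in V$ if there is a state $b$ such that, for every pattern $T\not\ni z$, $J_Ts$ vanishes wherever $x_z=b$. The explanation $(q,\theta)$ is *regular* if no nonzero direction is silent at $d+2$ different variables.

Regularity says that finitely many matrices, computed from the explanation, have full column rank. It is unaffected by rescaling $q$, as is (1), so we omit the normalizing constant of $P_\psi$ below.

**Procedure $\Phi_d$.** Given a manifest distribution, collect its regular explanations in all graphs of $\mathcal H_d$. If there is at least one, and all give the same underlying distribution, return that distribution. Otherwise reject.

The procedure is given neither the m-graph nor $\mathcal K$.

**Lemma 4.** *Assume (5). For every $P_0$, every mechanism $\pi$ and every $H\in\mathcal H_d$, for almost every $\psi$, each regular explanation in $H$ is the true underlying distribution.*

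*Proof.* Consider the pairs $(\psi,\theta)$ for which $\theta$ gives a regular explanation and $\pi_\theta\neq\pi$. They form a semialgebraic set. Suppose that its projection to $\psi$ has positive measure.

We use the following standard facts (van den Dries, 1998). Projections of semialgebraic sets are semialgebraic and admit semialgebraic sections. A semialgebraic set of positive measure has an interior point. A semialgebraic map on an open set is $C^1$ on a dense open subset. We thus obtain an open box $\Omega$ and a $C^1$ map $\theta(\psi)$ on $\Omega$ whose values are false regular explanations.

Let $K\in\mathcal K$ have $|K|\ge d+2$, and let $c$ be a value of $x_K$. Differentiating (1) with respect to $\log\psi_K(c)$ gives
$$\Sigma_T\big(1[x_K=c]\;q\,(o_T-o^\theta_T)\big)=J_Ts,\qquad s=\frac{\partial\log\theta}{\partial\log\psi_K(c)}.$$
If $z\in K$ and $T\not\ni z$, the left side vanishes wherever $x_z\ne c_z$. So $s$ is silent at every member of $K$, and regularity gives $s=0$. Hence $\theta(\psi)$ does not depend on $\psi_K$ in $\Omega$.

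Now fix $\psi\in\Omega$ and a pattern $T$. For each $j\in T$, multiply $\psi_{K_j}$ by a function $\lambda_j(x_j)$ close to 1. This leaves $\theta$ unchanged, so
$$\Sigma_T\Big(\prod_{j\in T}\lambda_j(x_j)\;q\,(o_T-o^\theta_T)\Big)=0.$$
The identity is polynomial in $\lambda$, and therefore holds for all $\lambda$. Taking each $\lambda_j$ to be the indicator of one state gives $o_T=o_T^\theta$. As $T$ was arbitrary, $\pi_\theta=\pi$, a contradiction. □

**Lemma 5.** *Assume (5), and fix $P_0$, $H\in\mathcal H_d$ and $\theta>0$. For all but finitely many $t>0$, the explanation $P_\psi\pi_{t\theta}$ of its own manifest distribution is regular for almost every $\psi$.*

*Proof.* Fix a set $Z$ of $d+2$ variables and states $(b_z)_{z\in Z}$. At the parameters $(\psi,t\theta)$, consider the linear map
$$s\longmapsto\big(t^{-|T|}\,1[x_z=b_z]\,J_Ts\big)_{z\in Z,\;T\not\ni z}.\tag{7}$$
Regularity means that all these maps are injective. Here $q\,o^{t\theta}_T=P_0\Psi\,\pi_{t\theta}(T\mid\cdot)$. So the entries of (7) are polynomial in $\psi$ and rational in $t$, with no pole for $t\ge0$. At $t=0$ every $p_U$ in (6) vanishes, and $t^{-|T|}J_Ts$ becomes
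$$\Sigma_T\Big(w_T\Psi\sum_{j\in T}s_{U_j(T)}\Big),\qquad w_T=P_0\prod_{j\in T}\theta_{U_j(T)}.\tag{8}$$

Every block has $|A(U)|+|U|\le d+1$, and by (5) its members have at least $d+1$ neighbors. By Lemmas 3 and 2(a), we can fix a positive $\psi^0$ at which $g\mapsto\Sigma_U(w_U\Psi g)$ is injective on $F(A(U)\cup\{z\})$ for every block $U$ and every $z\notin A(U)$.

Suppose that $s\neq0$ lies in the kernel of (7) at $\psi=\psi^0$, $t=0$. Choose an inclusion-minimal block $U$ with $s_U\neq0$. For $j\in U$, the block $U_j(U)$ is a proper subset of $U$ unless $j$ is the top of $U$. So for $T=U$, expression (8) equals $\Sigma_U(w_U\Psi s_U)$.

Since $|U\cup A(U)|\le d+1$, some $z\in Z$ lies outside $U\cup A(U)$. For this $z$,
$$\Sigma_U\big(w_U\Psi\,1[x_z=b_z]\,s_U\big)=0.$$
Injectivity gives $1[x_z=b_z]\,s_U=0$. But $s_U$ does not depend on $x_z$, so $s_U=0$, a contradiction.

Each of the finitely many maps (7) thus has a full-column-size minor that is nonzero at $(\psi^0,0)$. At $\psi^0$, the product of these minors is a nonzero rational function of $t$, and has finitely many zeros. For every other $t>0$, the product is a nonzero polynomial in $\psi$. □

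**Theorem 3.** *Assume (5), and let $P_0$ be any positive distribution.*

1. *For every mechanism $\pi$ and almost every $\psi$, the procedure $\Phi_d$ either rejects or returns the true underlying distribution.*
2. *For every $H\in\mathcal H_d$ and every $\theta>0$, for all but finitely many $t>0$, the procedure returns the true underlying distribution under $\pi_{t\theta}$ for almost every $\psi$. In particular, it does so under $\pi_\theta$ for almost every $(\theta,\psi)$.*

*Proof.* The class $\mathcal H_d$ is finite, so Lemma 4 gives the first claim. In the setting of the second, Lemma 5 supplies a regular explanation, and Lemma 4 shows that all regular explanations are true. The last statement follows from Fubini's theorem, the set of failures being semialgebraic. □

When $V\in\mathcal K$, the theorem covers every Markovian m-graph with at most $n-2$ parents per indicator, for every $k\ge2$.

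### 6.1 Recovery from samples

The results so far concern the manifest distribution. An argument in the style of Dembo & Peres (1994) transfers them to samples.

**Proposition 1.** *Let $\Phi$ be $\Phi_d$, or the rule that returns the unique explanation in a given finite union of blanket or Markovian models and otherwise rejects. There is an estimator that converges almost surely to $\Phi(m)$ on independent records drawn from any manifest distribution $m$. If $\Phi(m)$ is a rejection, the estimator almost surely rejects from some sample size onward.*

*Proof.* Encode rejection by the zero vector, which is at positive distance from the probability vectors. The graph of $\Phi$ is semialgebraic. It is therefore a finite union of locally closed sets, and so a union of compact sets $G_1,G_2,\dots$.

Given $N$ records, choose the least $l$ such that some point of $G_l$ has its first component within $N^{-1/3}$ of the empirical distribution. Output the second component of the lexicographically first such point.

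By Hoeffding's inequality and the Borel–Cantelli lemma, the empirical distribution is almost surely within $N^{-1/3}$ of $m$ for all large $N$. So $l$ eventually equals the least index with $(m,\Phi(m))\in G_l$. This $G_l$ is compact and lies in the graph of a function, so every limit point of the outputs is $\Phi(m)$. □

## 7 An Impediment to Model-blind Recovery

With one interacting variable fewer than (5) requires, the model sensitivity described by Mohan & Pearl (2014, Section 7) returns.

**Theorem 4.** *Let $P_0$ be uniform. Suppose that some $i\in V_m$ lies in a set $K\in\mathcal K$ with $2\le|K|\le d+1$, and that every member of $\mathcal K$ containing $i$ is a subset of $K$. Then there are $H_1,H_2\in\mathcal H_d$ with the following properties. Each graph, if known, determines the underlying distribution for almost all its parameters. No function of the manifest distribution equals $P(X_i)$ for almost all parameters of both.*

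*Proof.* Choose $z\in K\setminus\{i\}$. Give $R_i$ the parents $X_{K\setminus\{i\}}$ in $H_1$ and $X_{K\setminus\{z\}}$ in $H_2$. Leave the other indicators without parents. Both parent sets are linked out of $\{i\}$. So in either graph, by Lemma 2(a), the singleton equations in (1) determine the mechanism on an open set of parameters of full measure.

The distributions $P_\psi$ form a connected analytic manifold, on which null sets correspond to null sets of $\psi$. Take $P$ in this manifold and a response probability $a(x_{K\setminus\{z\}})=P(R_i=0\mid x)$ for $H_2$. Under $P$, the variable $X_i$ is independent of the rest given $X_{K\setminus\{i\}}$. Define
$$\bar a(x_{K\setminus\{i\}})=\sum_{x_i}P(x_i\mid x_{K\setminus\{i\}})\,a,\qquad P'=P\,a/\bar a .$$
Then $\Sigma_{\{i\}}P'=\Sigma_{\{i\}}P$ and $P'\bar a=Pa$. Also, $P'$ lies in the same manifold, because $a/\bar a\in F(K)$. Keeping the other indicators unchanged, we obtain parameters $(P',\bar a)$ of $H_1$ with the same manifest distribution.

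The map $(P,a)\mapsto(P',\bar a)$ is analytic between manifolds of equal dimension. It is injective on the open set where the manifest distribution determines $(P,a)$. By the rank theorem its Jacobian is nonzero somewhere, and hence almost everywhere.

Moreover, $P'(X_i)\neq P(X_i)$ when $P$ is uniform and $a$ is a nonconstant function of $x_i$. By analyticity, the marginals differ almost everywhere.

So some open set of parameters of $H_2$ is mapped diffeomorphically onto an open set of parameters of $H_1$, preserving the manifest distribution and changing $P(X_i)$. A function correct almost everywhere in both graphs would be correct at some point and at its image, which is impossible. □

Taking $K=V$ shows that, for unrestricted generic distributions of $n\ge2$ variables, model-blind recovery over $\mathcal H_d$ at almost all parameters is possible exactly when $d\le n-2$. The examples of Mohan and Pearl have $n=2$, where a single parent already exceeds this bound.

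## 8 Conclusions

When the mechanism is not tuned to the data distribution, a good fit can establish a missingness model, including assumptions that are untestable in isolation. We characterized the blanket models for which this happens. For fully generic distributions, we showed that it happens for every Markovian m-graph with at most $n-\log_k(n+k)$ parents per indicator, and we found the exact number of parents up to which model-blind recovery is possible.

The exceptional null sets depend on the true mechanism. Consistency is pointwise, and we claim no bound on sample size or running time. We have not characterized verifiability for all directed m-graphs, nor determined whether pairwise interactions with $d+1$ neighbors can replace the joint interaction in (5).

## References

Breunig, C. Testing missing at random using instrumental variables. *Journal of Business & Economic Statistics*, 37, 2019.

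Chen, H.Y. A semiparametric odds ratio model for measuring association. *Biometrics*, 63, 2007.

Chiantini, L. and Ottaviani, G. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

Dembo, A. and Peres, Y. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

D'Haultfœuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 2010.

Janzing, D. and Schölkopf, B. Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56, 2010.

Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E.J. A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79, 2023.

Ma, W.-Q., Geng, Z., and Hu, Y.-H. Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis*, 87, 2003.

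Meek, C. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

Mohan, K. and Pearl, J. On the testability of models with missing data. In *AISTATS*, 2014.

Mohan, K., Pearl, J., and Tian, J. Graphical models for inference with missing data. In *NIPS*, 2013.

Molenberghs, G., Beunckens, C., Sotto, C., and Kenward, M.G. Every missingness not at random model has a missingness at random counterpart with equal fit. *Journal of the Royal Statistical Society B*, 70, 2008.

Nabi, R. and Bhattacharya, R. On testability and goodness of fit tests in missing data models. In *UAI*, 2023.

Nabi, R., Bhattacharya, R., and Shpitser, I. Full law identification in graphical models of missing data: Completeness results. In *ICML*, 2020.

Potthoff, R.F., Tudor, G.E., Pieper, K.S., and Hasselblad, V. Can one assess whether missing data are missing at random in medical studies? *Statistical Methods in Medical Research*, 15, 2006.

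Sullivant, S., Talaska, K., and Draisma, J. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38, 2010.

Tikka, S. and Karvanen, J. Full law identification under missing data with categorical variables. arXiv:2402.05633, 2024.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Wang, L., Shao, J., and Fang, F. Propensity model selection with nonignorable nonresponse and instrument variable. *Statistica Sinica*, 31, 2021.

Wang, Y., Liu, Y., and Luo, S. Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026, 2026.
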